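# SCORE Is Minimax Optimal: Sharp PAC Bounds for Staged Gaussian Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting a high-dimensional Gaussian becomes tractable when the marginals and the correlation are learned in separate stages. For the staged method SCORE, Bülte et al. proved that $\tilde O(\varepsilon^{-4})$ first-stage and $\tilde O(\varepsilon^{-2})$ independent second-stage samples bring the kernel score divergence within $\varepsilon$ of a large multiple of the approximation error. We show that, for the same estimator and under the same assumptions, $\tilde O(\varepsilon^{-1})$ samples suffice, and that both stages may share their data. The prediction converges to a unique population optimum, and the second stage satisfies an oracle inequality with leading constant one. For well-conditioned marginals, lower bounds valid for all estimators match both sample sizes, logarithmic factors included. If the correlations have bounded spectrum, the second stage gains a further factor of the dimension. The main tool is a curvature theorem: at the training bandwidth, the Gaussian kernel score is strongly convex in the correlation matrix, for every observation and with a condition number independent of the dimension.

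## 1 INTRODUCTION

Forecasts of spatial fields and time series have to describe how errors co-vary, but a full covariance matrix is rarely affordable. SCORE, introduced by Bülte, Partow, Gupta, Esser and Kutyniok [1], divides the task. A network first learns means and variances with the continuous ranked probability score (CRPS). A second head then learns a circulant correlation matrix from the standardized residuals, using the Gaussian kernel score.

The main theorem of [1] is a PAC bound for this procedure. Its authors leave open how to sharpen it and how to divide the data between the stages. Fast rates face two obstacles. The correlation model is misspecified, so propriety of the score gives no curvature around the best representable correlation. In addition, the second stage sees residuals that contain the error of the first.

We remove the first obstacle by proving that the second-stage loss is strongly convex. This curvature also absorbs the first-stage error one observation at a time, which removes the second obstacle and the need for sample splitting.

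**Contributions.** We establish the following.

*1.* At bandwidth $\gamma^2=4d$, the Gaussian kernel score is strongly convex on the $d\times d$ correlation matrices (Theorem 3.1).

*2.* Both stages need only $\tilde O(\varepsilon^{-1})$ samples (Theorem 3.2). The constant in front of the approximation error shrinks by a factor of more than $7000$, and an exponential dependence on the range of the marginals becomes linear. The analysis also covers any closed convex class of correlations, inexact training, and networks that miss the optimum.

*3.* Both sample sizes are minimax optimal (Theorem 3.3).

## 2 BACKGROUND

Let $(X,Y)$ take values in $\mathcal X\times\mathbb R^d$, with conditional law $Q(x)=\mathcal N(\mu_Q,D_QR_QD_Q)$. Here $D_Q=\operatorname{diag}(\sigma_Q)$, and $R_Q$ is a possibly singular correlation matrix. These parameters depend on $x$, and we write $g_Q=(\mu_Q,\sigma_Q)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

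### 2.1 Kernel scores

Let $\mathrm{MMD}_\gamma$ be the maximum mean discrepancy [3] of the kernel $\exp(-\|y-y'\|^2/\gamma^2)$. As in [1], we compare conditional laws by

$$\mathcal D_\gamma(P,P'):=\mathbb E_X\big[\tfrac12\mathrm{MMD}_\gamma^2(P(X),P'(X))\big].$$

Its square root satisfies the triangle inequality. The evaluation bandwidth $\gamma>0$ is arbitrary, while training uses $\tilde\gamma^2=4d$. In the reproducing kernel Hilbert space $\mathcal H$ of the training kernel, let $k_y$ be the feature of $y$ and $\Psi_R$ the mean embedding of $\mathcal N(0,R)$. The two losses are the proper scores [2]

$$\ell_1(\mu,\sigma;y)=\frac1d\sum_{i=1}^d\mathrm{CRPS}\big(\mathcal N(\mu_i,\sigma_i^2),y_i\big),\qquad \ell_2(R;y)=\tfrac12\|\Psi_R-k_y\|_{\mathcal H}^2 .$$

### 2.2 The staged estimator

Fix a nonempty closed convex set $\mathcal M$ of correlation matrices. In [1], this is the set $\mathcal M_F$ of circulant correlation matrices. Let $R^\star(x)$ minimize $\frac12\|\Psi_R-\Psi_{R_Q(x)}\|_{\mathcal H}^2$ over $\mathcal M$, and let $\bar\varepsilon_{\rm app}$ be the average of the minimum over $X$. The population optimum is $P^\star=\mathcal N(\mu_Q,D_QR^\star D_Q)$.

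**Assumption 2.1 (Target).** For all $x$, we have $g_Q(x)\in[-B,B]^d\times[\sigma_-,\sigma_+]^d$, where $\sigma_->0$.

**Assumption 2.2 (Network class).** For $j=1,2$, the class $\mathcal G_j$ consists of measurable maps on $\mathcal X$ indexed by weights in $[-W,W]^{q_j}$.

- (i) Maps in $\mathcal G_1$ take values in $[-B,B]^d\times[\sigma_-,\sigma_+]^d$. Maps in $\mathcal G_2$ take values in $\mathcal M$.
- (ii) Uniformly in $x$, the output of $\mathcal G_j$ is $L_j$-Lipschitz in the weights. Weights and first-stage outputs carry the maximum norm, and matrices the operator norm.
- (iii) $g_Q\in\mathcal G_1$ and $R^\star\in\mathcal G_2$.

The assumptions of [1] imply these, with $q_1=q_2$. Indeed, the operator distance of two circulant matrices is the maximum distance of their spectra, and passing from variances to standard deviations multiplies $L_1$ by at most $\max\{1,1/(2\sigma_-)\}$.

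The stages use fixed subsets, of sizes $N$ and $M$, of an i.i.d. sample. We require that the subsets are disjoint or that $M\ge N$. In particular, they may coincide. Write $\hat{\mathbb E}_1,\hat{\mathbb E}_2$ for the two empirical means.

Stage 1 returns a minimizer $g_N=(\mu_N,\sigma_N)$ of $\hat{\mathbb E}_1\ell_1(g(X);Y)$ over $\mathcal G_1$. Put $D_N=\operatorname{diag}(\sigma_N)$ and $\tilde Y=D_N^{-1}(Y-\mu_N)$. Stage 2 returns a minimizer $R_M$ of $\hat{\mathbb E}_2\ell_2(R(X);\tilde Y)$ over $\mathcal G_2$. The prediction is $P_{N,M}=\mathcal N(\mu_N,D_NR_MD_N)$.

## 3 METHODOLOGY

### 3.1 Curvature of the Kernel Score

As a function of $R$, the loss $\ell_2$ is in general a difference of two convex terms. At the training bandwidth, the positive one always dominates.

**Theorem 3.1 (Strong convexity).** *Let $R\succeq0$ have trace $d$, let $H$ be symmetric with trace zero, and let $y\in\mathbb R^d$. Then*

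$$\frac{\|H\|_F^2}{1000\,d^2}\;\le\;\frac{\mathrm d^2}{\mathrm dt^2}\,\ell_2(R+tH;y)\Big|_{t=0}\;\le\;\frac{3\|H\|_F^2}{8\,d^2}.$$

Appendix A contains the proof. It follows that $R^\star(x)$ is unique, however far $R_Q(x)$ lies from $\mathcal M$. By compactness it is continuous in $R_Q(x)$, hence measurable.

### 3.2 Finite-Sample Error

Choose $\rho\in[1/d,1]$ such that all values of $R_Q$, of $R^\star$ and of the maps in $\mathcal G_2$ have operator norm at most $\rho d$. The choice $\rho=1$ is always valid, so this adds no assumption. Set

$$\theta=\frac{d\sigma_+^2}{\gamma^2},\qquad \kappa=\frac{B^2+\sigma_+^2}{\sigma_-^2},\qquad \lambda_1=\frac{WL_1}{\rho\sigma_+},\qquad \lambda_2=\frac{WL_2}{\rho d},$$

and $K_1=\kappa\theta(1+\rho\theta)$, $K_2=\rho\theta^2$.

**Theorem 3.2 (Fast PAC bound).** *Let Assumptions 2.1 and 2.2 hold, and let $\varepsilon>0$ and $\delta\in(0,1)$. Suppose that $n_1=N$ and $n_2=M$ satisfy*

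$$n_j\;\ge\;C\,\frac{K_j}{\varepsilon}\Big(q_j\log\Big(2+\frac{\lambda_jK_j}{\varepsilon}\Big)+\log\frac3\delta\Big),\qquad j=1,2 .$$

*Then, with probability at least $1-\delta$,*

$$\mathcal D_\gamma(P^\star,P_{N,M})\le\varepsilon\qquad\text{and}\qquad \mathcal D_\gamma(Q,P_{N,M})\le100\,\theta^2\,\bar\varepsilon_{\rm app}+\varepsilon .$$

Appendix B proves a more general statement. The first inequality identifies the limiting error exactly, since it places $\mathcal D_\gamma(Q,P_{N,M})^{1/2}$ within $\sqrt\varepsilon$ of $\mathcal D_\gamma(Q,P^\star)^{1/2}$. Table 1 compares the result with the previous bound.

*Table 1: PAC guarantees for SCORE, for fixed $\theta$ and $\delta$.*

| | Bülte et al. [1] | Theorem 3.2 |
|---|---|---|
| First-stage samples | $\tilde O(q_1\varepsilon^{-4})$ | $\tilde O(q_1\varepsilon^{-1})$ |
| Second-stage samples | $\tilde O(q_2\varepsilon^{-2})$ | $\tilde O(\rho\,q_2\varepsilon^{-1})$ |
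| Factor on $\bar\varepsilon_{\rm app}$ | $32e^{10}\theta^2$ | $100\,\theta^2$ |
| Range of the marginals enters $N$ through | $\exp(2B^2/\sigma_-^2)$ | $\kappa$ |
| Sample splitting | required | optional |

**The fitted correlation.** In standardized coordinates, the approximation error has coefficient one. By Proposition B.5, with high probability,

$$\mathbb E_X\big[\tfrac12\|\Psi_{R_M}-\Psi_{R_Q}\|_{\mathcal H}^2\big]\le\bar\varepsilon_{\rm app}+\tilde O\Big(\rho\Big(\frac{\kappa q_1}{N}+\frac{q_2}{M}\Big)\Big).$$

The factor $\rho$ matters in high dimensions. If all spectra are bounded by $\Lambda$, then $\rho=\Lambda/d$, and the same proposition bounds $d^{-1}\mathbb E_X\|R_M-R^\star\|_F^2$ by $\tilde O(\Lambda(\kappa q_1/N+q_2/M))$. For circulant matrices, this quantity is the mean squared error of the spectrum per frequency.

### 3.3 Optimality

Call an estimator *$(\varepsilon,\delta)$-accurate* on a family of distributions if, under each member, its output $\hat P$ satisfies $\mathcal D_\gamma(Q,\hat P)\le\varepsilon$ with probability at least $1-\delta$. The estimator may know the family and the law of $X$, and $\hat P$ need not be Gaussian.

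**Theorem 3.3 (Lower bound).** *Let $\mathcal X\subseteq\mathbb R^k$ be infinite, $d\ge2$ and $\mathcal M=\mathcal M_F$. Let $\theta\le1/4$, $\delta\le1/8$, $B\ge\sigma_+$, $WL_1\ge\sigma_+$ and $WL_2\ge\rho d$. Put $K_1'=\theta$ and $K_2'=\rho\theta^2$, fix $j\in\{1,2\}$, and let $\varepsilon\le cK_j'$.*

*In each case below, there are network classes and a finite family of targets with the following properties. Assumptions 2.1 and 2.2 hold with the given $\rho$ and with $\bar\varepsilon_{\rm app}=0$, the class $\mathcal G_{3-j}$ is a singleton, and the sample size $n$ of any $(\varepsilon,\delta)$-accurate estimator obeys the stated bound.*

- *(i) If $\rho=1$, then $\displaystyle n\ge c\,\frac{K_j'}{\varepsilon}\Big(q_j\log\frac{\lambda_jK_j'}{\varepsilon}+\log\frac1\delta\Big)$.*
- *(ii) If $4/d\le\rho\le1$, then $\displaystyle n\ge c\,\frac{K_j'}{\varepsilon}\Big(q_j+\log\frac1\delta\Big)$.*

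We prove this in Appendix C. Since the other class is a singleton, the bound for $j=1$ constrains $N$ whatever $M$ is, and conversely. For bounded $\kappa$, part (i) matches Theorem 3.2 up to a constant, simultaneously in $\varepsilon,\delta,d,\theta,q_j$ and $\lambda_j$. Part (ii) shows that the gain $\rho$ is optimal up to logarithms.

**Remark 3.1 (Dividing the data).** Up to logarithms, our bound on $\mathcal D_\gamma(P^\star,P_{N,M})$ is $K_1q_1/N+K_2q_2/M$. It is smallest when both stages use all the data. If a split is imposed, it is minimized at $M/N=\sqrt{K_2q_2/(K_1q_1)}$. For bounded spectra, heads of similar size and fixed $\kappa,\theta$, this ratio is of order $d^{-1/2}$.

## 4 RELATED WORK

The closest work is [1]. From it we take the setting, the Fourier representation of the MMD, the upper bound in Lemma A.1, the decomposition of the CRPS divergence, and the intermediate law used to return to the original coordinates. For single-stage distributional regression, Dombry and Zaoui [4] bound the error of empirical CRPS minimization, and Chen, Guo and Shen [6] analyze networks trained with the energy score. Chai, Fan and Gu [5] obtain a stochastic term of order $1/n$ for a scalar response, with an extension to other kernels. A fast rate for a single stage is thus known in closely related settings. Their inequality has an unspecified constant in front of the approximation error and involves no estimated standardization. Minimax rates over smoothness classes are given in [7, 8], and Alquier et al. [9] study MMD estimation of copulas with estimated margins and no covariates.

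Alon, Globerson and Wiesel [10] show that the population MMD has no spurious local minima in several well-specified Gaussian models. They also observe that a wide kernel gives strong convexity in the mean on a bounded region. Theorem 3.1 concerns the covariance and holds for each observation, hence under any misspecification. Our probabilistic tools are standard. Lemma B.1 is a central-condition argument [11], absorbing a nuisance error into curvature is familiar from two-stage learning [12], and the lower bounds use the methods of Assouad and Le Cam [14].

## 5 CONCLUSION

We determined the sample complexity of SCORE. The second-stage loss is strongly convex at the bandwidth that [1] derives from the median heuristic. As a result, neither misspecified correlations nor estimated marginals prevent the optimal rate, and the stages need no separate samples.

**Limitations and future work.** Our upper and lower bounds differ in their dependence on $\kappa$, and by logarithms when $\rho<1$. Optimality refers to the worst class allowed by Assumption 2.2, so a particular architecture may need fewer samples. Convexity holds in the correlation matrix and need not hold in the network weights. It can also fail at smaller bandwidths (Remark A.1), so the average over several bandwidths used in the experiments of [1] remains to be analyzed.

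# Appendix

## A Geometry of the Kernel Score

Let $z\sim\mathcal N(0,I)$. By Bochner's formula, $\mathrm{MMD}_\gamma^2$ is the expected squared modulus of the difference of the two characteristic functions at $\sqrt2z/\gamma$.

For $\alpha\in[0,\infty)^d$ put $c_i=(1+\alpha_i)^{-1}$ and $\zeta=\prod_ic_i^{1/2}$. Multiplying the density of $z$ by $\exp(-\frac12\sum_i\alpha_iz_i^2)$ gives $\zeta$ times the density of $\mathcal N(0,\operatorname{diag}(c_i))$. Hence, for symmetric $H$,

$$J_\alpha(H):=\mathbb E\Big[(z^\top Hz)^2e^{-\frac12\sum_i\alpha_iz_i^2}\Big]=\zeta\Big[2\sum_{i,j}c_ic_jH_{ij}^2+\Big(\sum_ic_iH_{ii}\Big)^2\Big].\tag{1}$$

If $\sum_i\alpha_i\le1$ and $\bar\alpha=\max_i\alpha_i$, then

$$\zeta c_ic_j\ge(1+\bar\alpha)^{-5/2}e^{-(1-\bar\alpha)/2}\ge2^{-5/2},\tag{2}$$

because the middle expression decreases in $\bar\alpha\in[0,1]$.

### A.1 Proof of Theorem 3.1

*Proof.* Put $a=z^\top Rz/(4d)$, $h=z^\top Hz/(4d)$ and $\chi=\cos(z^\top y/\sqrt{2d})$. Bochner's formula gives

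$$\ell_2(R;y)=\tfrac12\mathbb Ee^{-2a}-\mathbb E[e^{-a}\chi]+\tfrac12 .$$

This expression is smooth on $\{R\succ-dI\}$, and its second derivative along $H$ is $\mathbb E[h^2(2e^{-2a}-e^{-a}\chi)]$. Since $\operatorname{tr}H=0$, it is at most $3\mathbb Eh^2=3\|H\|_F^2/(8d^2)$.

For the lower bound we use $\chi\le1$, which eliminates $y$. Rotate so that $R=d\operatorname{diag}(\alpha)$, with $\alpha_1\ge\dots\ge\alpha_d\ge0$ and $\sum_i\alpha_i=1$. The second derivative is then at least $(2J_\alpha(H)-J_{\alpha/2}(H))/(16d^2)$.

*Step 1: reduction to a quadratic form.* The function $r(t)=(1+t)/(1+t/2)$ is increasing, concave and at most $e^{t/2}$. Define

$$r_i=r(\alpha_i),\qquad w=\prod_ir_i^{1/2}\le e^{1/4}<\tfrac97,\qquad x_{ij}=\sqrt{c_ic_j}\,H_{ij},$$

$$S=\sum_i\alpha_ix_{ii},\qquad T=\tfrac12\sum_i\alpha_ir_ix_{ii}.$$

The condition $\operatorname{tr}H=0$ reads $\sum_i(1+\alpha_i)x_{ii}=0$. As $1+\alpha_i=r_i+\alpha_ir_i/2$, it gives $\sum_ix_{ii}=-S$ and $\sum_ir_ix_{ii}=-T$. By (1), $2J_\alpha(H)-J_{\alpha/2}(H)=\zeta G$, where

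$$G=\sum_{i,j}b_{ij}x_{ij}^2+2S^2-wT^2,\qquad b_{ij}=4-2wr_ir_j .$$

We show that $G\ge\|x\|_F^2/10$. By (2), the second derivative is then at least $2^{-5/2}\|H\|_F^2/(160d^2)$, which proves the theorem.

*Step 2: the trace terms.* We have $T=\frac23S-\sum_i\beta_ix_{ii}$ with $\beta_i=\frac{\alpha_i(1-\alpha_i)}{3(2+\alpha_i)}$. Since $t(1-t)^2\le4/27$ on $[0,1]$,

$$\sum_i\beta_i^2\le\frac1{36}\sum_i\alpha_i\cdot\alpha_i(1-\alpha_i)^2\le\frac1{243}.$$

The inequality $(u+v)^2\le\frac74u^2+\frac73v^2$ and Cauchy–Schwarz yield $T^2\le\frac79(S^2+\|x\|_F^2/81)$. Therefore

$$G\ge\sum_{i,j}b_{ij}x_{ij}^2+S^2-\tfrac1{81}\|x\|_F^2.\tag{3}$$

*Step 3: the coefficients.* If $\alpha_i+\alpha_j\le1$, and in particular if $i\ne j$, concavity gives $r_ir_j\le r(\frac12)^2=1.44$. Then $b_{ij}\ge4-2.88e^{1/4}>0.3$.

On the diagonal, $wr_i^2\le\psi(\alpha_i)$ with $\psi(t)=r(t)^{5/2}e^{(1-t)/4}$. The logarithmic derivative of $\psi$ is $\frac{5}{2(1+t)(2+t)}-\frac14$, which is positive on $[0,1]$. Moreover, $\psi(\frac23)=(5/4)^{5/2}e^{1/12}<1.9$ and $\psi(1)=(4/3)^{5/2}<2.053$.

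If $\alpha_1\le2/3$, every $b_{ij}$ is thus at least $0.2$, and (3) gives the claim.

If $\alpha_1>2/3$, then $b_{11}\ge-0.106$ and all other $b_{ij}$ exceed $0.3$. Put $v^2=\|x\|_F^2-x_{11}^2$ with $v\ge0$. Then $|S-\alpha_1x_{11}|\le v/3$, so $S^2\ge\frac12\alpha_1^2x_{11}^2-\frac19v^2\ge\frac29x_{11}^2-\frac19v^2$. Now (3) gives

$$G\ge\big(\tfrac29-0.106-\tfrac1{81}\big)x_{11}^2+\big(0.3-\tfrac19-\tfrac1{81}\big)v^2\ge\tfrac1{10}\|x\|_F^2.\qquad\square$$

**Remark A.1.** Some restriction on the bandwidth is necessary. Take $\gamma^2=d$, $y=0$, $R=d\,e_1e_1^\top$ and $H=e_1e_2^\top+e_2e_1^\top$. By (1), the second derivative is a positive multiple of $2\cdot5^{-3/2}-3^{-3/2}<0$.

### A.2 Comparison with matrix norms

**Lemma A.1 (Frobenius norm).** *Let $\Sigma,\Sigma'\succeq0$ have equal traces. Then*

$$2^{-3/2}\|\Sigma-\Sigma'\|_F^2\le\gamma^4\,\mathrm{MMD}_\gamma^2\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu,\Sigma')\big)\le2\|\Sigma-\Sigma'\|_F^2 .$$

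*The upper bound holds for every $\gamma$, and the lower bound for $\gamma^2\ge4\operatorname{tr}\Sigma$.*

*Proof.* The squared MMD is $\mathbb E(e^{-a}-e^{-a'})^2$, with $a=z^\top\Sigma z/\gamma^2$ and $a'=z^\top\Sigma'z/\gamma^2$. It is at most $\mathbb E(a-a')^2=2\|\Sigma-\Sigma'\|_F^2/\gamma^4$. Since $|\sinh t|\ge|t|$, it is at least $\mathbb E[(a-a')^2e^{-a-a'}]$. Apply (1) and (2) in an eigenbasis of $2(\Sigma+\Sigma')/\gamma^2$, whose trace is at most one. $\square$

**Lemma A.2 (Operator norm).** *For correlation matrices $R,R'$ and all $y$,*

$$|\Psi_R(y)-\Psi_{R'}(y)|\le\frac{\|R-R'\|_{\rm op}}{3d},\qquad|\ell_2(R;y)-\ell_2(R';y)|\le\frac{\|R-R'\|_{\rm op}}{d}.$$

*Proof.* Let $H=R-R'$, $R_t=R'+tH$, $A=(4dI+2R_t)^{-1}$ and $u=y^\top Ay$. Then $\Psi_{R_t}(y)=\det(4dA)^{1/2}e^{-u}\le e^{-u}$. Using $\operatorname{tr}H=0$,

$$\partial_t\log\Psi_{R_t}(y)=\operatorname{tr}\big[\big(\tfrac1{4d}I-A\big)H\big]+2y^\top AHAy .$$

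Since $0\preceq\frac1{4d}I-A\preceq R_t/(8d^2)$, the first term is at most $\|H\|_{\rm op}/(8d)$ in absolute value. The second is at most $u\|H\|_{\rm op}/(2d)$. The first claim follows from $e^{-u}(\frac18+\frac u2)\le\frac13$.

For the second, put $f=\Psi_R-\Psi_{R'}$. The loss difference equals $\frac12\langle f,\Psi_R+\Psi_{R'}\rangle_{\mathcal H}-f(y)$. The first term is the mean of $f$ under a probability measure, so the difference is bounded by $2\sup|f|$. $\square$

## B PAC Learnability at Fast Rates

### B.1 Setting and assumptions

In this appendix we drop Assumption 2.2(iii) and exact minimization. Let $g_N\in\mathcal G_1$ be any measurable function of the first sample, and $R_M\in\mathcal G_2$ any measurable function of the second sample and $g_N$. Define the training gaps

$$\xi_1=\big(\hat{\mathbb E}_1[\ell_1(g_N(X);Y)-\ell_1(g_Q(X);Y)]\big)_+,\qquad \xi_2=\big(\hat{\mathbb E}_2[\ell_2(R_M(X);\tilde Y)-\ell_2(R^\star(X);\tilde Y)]\big)_+ .$$

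Both vanish in the setting of Theorem 3.2. Fix $\eta_1,\eta_2>0$ and put

$$\omega_j=\eta_j+\frac{q_j\log(1+2\lambda_j/\eta_j)+\log(3/\delta)}{n_j},\qquad\varepsilon_1=\omega_1+\frac{\xi_1}{\rho\sigma_+},\qquad\varepsilon_2=\omega_2+\frac{\xi_2}{\rho}.$$

A grid on the weight cube yields nets $\mathcal C_j\subseteq\mathcal G_j$ with $|\mathcal C_j|\le(1+2\lambda_j/\eta_j)^{q_j}$. Uniformly in $x$, their radii are $\rho\sigma_+\eta_1$ and $\rho d\eta_2$. Population expectations always treat fitted maps as fixed.

A centered variable $V$ is sub-Gaussian with proxy $s^2$ if $\mathbb Ee^{tV}\le e^{t^2s^2/2}$ for all real $t$. We use Gaussian concentration [13, Theorem 5.5]: an $L$-Lipschitz function of a standard Gaussian vector is, after centering, sub-Gaussian with proxy $L^2$.

**Lemma B.1 (Deviation bounds).** *Let $\Gamma(X,Y)$ have conditional mean $m(X)\ge0$. Suppose that, given $X$, the variable $\Gamma-m(X)$ is sub-Gaussian with proxy $v\,m(X)$, where $v>0$. For an empirical mean $\hat{\mathbb E}$ over $n$ observations, each of the following holds with probability at least $1-\delta$.*

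- *(i) $\mathbb E\min\{m,v\}\le3\hat{\mathbb E}\Gamma+3v\log(1/\delta)/n$.*
- *(ii) If $m\le b$, then $\hat{\mathbb E}\Gamma\le4\mathbb Em+(b+v)\log(1/\delta)/n$.*

*Proof.* For (i), we have $\mathbb E[e^{-\Gamma/v}\mid X]\le e^{-m/(2v)}\le1-\frac13\min\{m/v,1\}$. For (ii), take $t=1/(b+v)$, so that $\mathbb E[e^{t\Gamma}\mid X]\le e^{3tm/2}\le1+4tm$. In both cases, average over $X$, use $1+s\le e^s$, multiply over the sample and apply Markov's inequality. $\square$

### B.2 The first stage

The next lemma controls both the parameter error and the noise of the CRPS by its divergence.

**Lemma B.2 (CRPS divergence).** *Let $F,G$ be the distribution functions of $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(\mu',\nu^2)$, with $\sigma,\nu>0$. Put $\mathrm{div}=\mathbb E_{Y\sim G}[\mathrm{CRPS}(F,Y)-\mathrm{CRPS}(G,Y)]$ and*

$$a=|\mu-\mu'|,\qquad t=\sqrt{\sigma^2+\nu^2},\qquad T=\max\{t,a\},\qquad\Delta=\sqrt{a^2+(\sigma-\nu)^2}.$$

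*Then $\Delta^2\le6T\,\mathrm{div}$ and $\nu\|F-G\|_\infty^2\le6\,\mathrm{div}$.*

*Proof.* Let $z_1$ be standard normal with distribution function $\Phi$. The kernel form of the CRPS gives $\mathrm{div}=\mathbb E|a+tz_1|-(\sigma+\nu)/\sqrt\pi$. Separating the value at $a=0$,

$$\mathrm{div}=\int_0^a\big(2\Phi(u/t)-1\big)\,\mathrm du+\frac{(\sigma-\nu)^2}{\sqrt\pi(\sqrt2t+\sigma+\nu)}.$$

By concavity, the integrand is at least $(2\Phi(1)-1)u/T\ge2u/(3T)$. The last denominator is at most $2\sqrt{2\pi}\,t\le6T$. This proves the first claim.

Concavity also gives $\Phi(u)-\Phi(su)\le(1-s)/2$ for $u\ge0$ and $s\in[0,1]$. Shifting the wider of the two laws and then rescaling it, we obtain

$$\|F-G\|_\infty\le\frac{a+|\sigma-\nu|}{2\max\{\sigma,\nu\}}\le\frac\Delta t.$$

If $T=a$, we use $\|F-G\|_\infty\le1\le\Delta/a$ instead. In both cases $\|F-G\|_\infty\le\Delta/T$. Since $\nu\le T$, the second claim follows from the first. $\square$

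For $g=(\mu,\sigma)\in\mathcal G_1$, write $\Delta_{g,i}^2=(\mu_i-\mu_{Q,i})^2+(\sigma_i-\sigma_{Q,i})^2$ and $e_g^2=\frac1d\sum_i\Delta_{g,i}^2$. Put $\bar B=(B^2+\sigma_+^2)^{1/2}$, and let $g'$ be the first point of $\mathcal C_1$ nearest to $g_N$.

**Lemma B.3 (Marginal error).** *With probability at least $1-\delta/3$, both $g=g_N$ and $g=g'$ satisfy*

$$\mathbb E\,e_g^2\le C\bar B^2\varepsilon_1,\qquad\mathbb E\min\{\rho,e_g^2/\sigma_-^2\}\le C\kappa\rho\,\varepsilon_1 .$$

*Proof.* Let $\Gamma_g=\ell_1(g(X);Y)-\ell_1(g_Q(X);Y)$. Its conditional mean is $m_g=\frac1d\sum_i\mathrm{div}_i$. Its derivative in $Y_i$ is $\frac2d(F_i-G_i)(Y_i)$, where $F_i,G_i$ are the predicted and true marginal distribution functions. Given $X$, write $Y=\mu_Q+D_QR_Q^{1/2}z$. By Lemma B.2, the squared Lipschitz constant of $\Gamma_g$ in $z$ is at most

$$\rho d\cdot\frac4{d^2}\sum_i\sigma_{Q,i}^2\|F_i-G_i\|_\infty^2\le24\rho\sigma_+m_g .$$

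Thus Lemma B.1(i) applies with $v=24\rho\sigma_+$, and we take a union bound over $\mathcal C_1$.

With $u=(y-\mu)/\sigma$, the derivatives of the Gaussian CRPS in $\mu$ and $\sigma$ are $1-2\Phi(u)$ and $2\Phi'(u)-\pi^{-1/2}$. Both are bounded by one in absolute value. Passing between $g_N$ and $g'$ therefore changes $\Gamma_g$ and $m_g$ by at most $2\rho\sigma_+\eta_1$. As $\hat{\mathbb E}_1\Gamma_{g_N}\le\xi_1$, we obtain

$$\mathbb E\,u_g\le C\varepsilon_1\quad\text{for }g\in\{g_N,g'\},\qquad u_g:=\min\{m_g/(\rho\sigma_+),1\}.$$

In Lemma B.2 we have $T\le2\bar B$, so $e_g^2\le12\bar Bm_g\le12\bar B^2\rho\cdot m_g/(\rho\sigma_+)$. Also $e_g^2\le4\bar B^2$. Hence $e_g^2\le12\bar B^2u_g$ and $\min\{\rho,e_g^2/\sigma_-^2\}\le12\kappa\rho\,u_g$. Taking expectations finishes the proof. $\square$

Let $Z=D_Q^{-1}(Y-\mu_Q)$ be the exact residual, and put $U=\|\tilde Y-Z\|^2/d$. The next lemma is the only place where the overlap of the samples matters.

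**Lemma B.4 (Residual error).** *With probability at least $1-2\delta/3$, the conclusion of Lemma B.3 holds and $\hat{\mathbb E}_2\min\{\rho,U\}\le C\rho(\kappa\varepsilon_1+\omega_2)$.*

*Proof.* We have $\sigma_{N,i}(\tilde Y_i-Z_i)=\mu_{Q,i}-\mu_{N,i}+(\sigma_{Q,i}-\sigma_{N,i})Z_i$. By Cauchy–Schwarz and the net property, $\min\{\rho,U\}\le V_{g'}$, where

$$V_g=\min\Big\{\rho,\ \frac1{d\sigma_-^2}\sum_i\big(2\Delta_{g,i}^2+4\rho^2\sigma_+^2\eta_1^2\big)(1+Z_i^2)\Big\}.$$

For fixed $g$, Jensen's inequality gives

$$\mathbb E[V_g\mid X]\le\min\{\rho,\,4e_g^2/\sigma_-^2+8\kappa\rho^2\eta_1^2\}\le4\min\{\rho,e_g^2/\sigma_-^2\}+8\kappa\rho\eta_1 .$$

So $\mathbb EV_{g'}\le C\kappa\rho\varepsilon_1$ on the event of Lemma B.3. Since $0\le V_g\le\rho$, we have $\mathbb Ee^{V_g/\rho}\le1+2\mathbb EV_g/\rho$. By Markov's inequality, $\hat{\mathbb E}_2V_g\le2\mathbb EV_g+\rho s/M$ with probability at least $1-e^{-s}$.

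If the samples are disjoint, condition on the first and apply this to $g'$ with $s=\log(3/\delta)$, so that $s/M\le\omega_2$. If $M\ge N$, apply it to all of $\mathcal C_1$ with $s=\log(3|\mathcal C_1|/\delta)$, so that $s/M\le\omega_1$. $\square$

### B.3 The second stage in standardized coordinates

For $R\in\mathcal G_2$, define the pointwise excess divergence

$$m_R=\tfrac12\|\Psi_R-\Psi_{R_Q}\|_{\mathcal H}^2-\tfrac12\|\Psi_{R^\star}-\Psi_{R_Q}\|_{\mathcal H}^2 .$$

**Proposition B.5 (Oracle inequality with constant one).** *With probability at least $1-\delta$, the conclusions of Lemmas B.3 and B.4 hold and*

$$\frac{\mathbb E\|R_M-R^\star\|_F^2}{2000\,d^2}\;\le\;\mathbb E\big[\tfrac12\|\Psi_{R_M}-\Psi_{R_Q}\|_{\mathcal H}^2\big]-\bar\varepsilon_{\rm app}\;\le\;C\rho(\kappa\varepsilon_1+\varepsilon_2).$$

*Proof.* The middle term is $\mathbb Em_{R_M}$. For $R\in\mathcal G_2$, put $f=\Psi_{R(X)}-\Psi_{R^\star(X)}$ and $\Gamma_R=\ell_2(R(X);Z)-\ell_2(R^\star(X);Z)$. Let $\tilde\Gamma_R$ be the same difference at $\tilde Y$. Then $\mathbb E[\Gamma_R\mid X]=m_R$. Both matrices are positive semidefinite with norm at most $\rho d$, so $\|R-R^\star\|_{\rm op}\le\rho d$. Lemma A.2 gives $\sup|f|\le\rho/3$ and $m_R\le\rho$.

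*Step 1: curvature.* The segment from $R^\star(x)$ to $R(x)$ lies in $\mathcal M$. Along it, the conditional risk has nonnegative derivative at its minimizer $R^\star(x)$. Theorem 3.1 and Lemma A.1 yield

$$m_R\ge\frac{\|R-R^\star\|_F^2}{2000\,d^2}\ge\frac{\|f\|_{\mathcal H}^2}{250}.\tag{4}$$

This proves the left inequality.

*Step 2: replacing the residuals.* Since $\|k_y-k_{y'}\|_{\mathcal H}^2\le\|y-y'\|^2/(2d)$, the function $f$ is Lipschitz with constant $\|f\|_{\mathcal H}/\sqrt{2d}$. By (4), for every observation and every $R\in\mathcal G_2$,

$$|\tilde\Gamma_R-\Gamma_R|=|f(\tilde Y)-f(Z)|\le\min\big\{\rho,\sqrt{125\,m_RU}\big\}\le\tfrac12m_R+63\min\{\rho,U\}.\tag{5}$$

*Step 3: concentration for the exact residuals.* Given $X$, write $Z=R_Q^{1/2}z$. The squared Lipschitz constant of $\Gamma_R$ in $z$ is at most $\rho\|f\|_{\mathcal H}^2/2\le125\rho\,m_R$. Hence $\Gamma_R-m_R/2$ satisfies the hypothesis of Lemma B.1 with $v=250\rho$ and conditional mean $m_R/2\le v$.

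Apply part (i) with a union bound over $\mathcal C_2$. By Lemma A.2, passing to a net point changes $\Gamma_R$ and $m_R$ by at most $\rho\eta_2$. So, with probability at least $1-\delta/3$,

$$\mathbb Em_R\le6\,\hat{\mathbb E}_2[\Gamma_R-m_R/2]+C\rho\omega_2\qquad\text{for all }R\in\mathcal G_2 .$$

This event does not involve the first stage. At $R=R_M$, inequality (5) bounds the empirical mean by $\xi_2+63\,\hat{\mathbb E}_2\min\{\rho,U\}$. Lemma B.4 completes the proof. $\square$

### B.4 The deployed prediction

**Theorem B.6 (Bound in the original coordinates).** *Under Assumptions 2.1 and 2.2(i)–(ii), with probability at least $1-\delta$, the following hold for all $\gamma>0$:*

$$\mathcal D_\gamma(P^\star,P_{N,M})\le C(K_1\varepsilon_1+K_2\varepsilon_2),$$

$$\mathcal D_\gamma(Q,P_{N,M})\le100\,\theta^2\bar\varepsilon_{\rm app}+12\,\mathcal D_\gamma(P^\star,P_{N,M}).$$

*Proof.* We work on the event of Proposition B.5 and put $P'=\mathcal N(\mu_Q,D_QR_MD_Q)$.

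*Correlation error.* The covariances of $P^\star$ and $P'$ have equal traces. By Lemma A.1,

$$\mathcal D_\gamma(P^\star,P')\le\theta^2d^{-2}\,\mathbb E\|R_M-R^\star\|_F^2\le C\rho\theta^2(\kappa\varepsilon_1+\varepsilon_2).$$

*Marginal error.* Couple $P'$ and $P_{N,M}$ by $V=\mu_Q+D_QR_M^{1/2}z$ and $V'=\mu_N+D_NR_M^{1/2}z$. Jensen's inequality for the feature map gives

$$\tfrac12\mathrm{MMD}_\gamma^2(P',P_{N,M})\le\mathbb E_z\big[1-e^{-\|V-V'\|^2/\gamma^2}\big]\le\frac{\mathbb E_z\|V-V'\|^2}{\gamma^2}=\frac{d\,e_{g_N}^2}{\gamma^2}.$$

Since $d\bar B^2/\gamma^2\le\kappa\theta$, Lemma B.3 yields $\mathcal D_\gamma(P',P_{N,M})\le C\kappa\theta\varepsilon_1$. The triangle inequality proves the first claim.

*Approximation error.* Use the upper bound of Lemma A.1 at $\gamma$ and its lower bound at $\tilde\gamma^2=4d$:

$$\mathcal D_\gamma(Q,P^\star)\le\theta^2d^{-2}\,\mathbb E\|R_Q-R^\star\|_F^2\le64\sqrt2\,\theta^2\bar\varepsilon_{\rm app}\le91\,\theta^2\bar\varepsilon_{\rm app}.$$

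The second claim follows from $(u+v)^2\le\frac{100}{91}u^2+\frac{100}9v^2$. $\square$

*Proof of Theorem 3.2.* Here $\xi_1=\xi_2=0$. Let $C_0$ be the constant of Theorem B.6, and choose $\eta_j=\varepsilon/(48C_0K_j)$. For large enough $C$, the condition on $n_j$ gives $\omega_j\le2\eta_j$. Hence $\mathcal D_\gamma(P^\star,P_{N,M})\le\varepsilon/12$, and both claims follow. $\square$

If the networks miss the optimum, their approximation errors enter through the gaps.

**Corollary B.7 (No realizability).** *Let both stages minimize exactly, without Assumption 2.2(iii). Put $A_1=\min_{\mathcal G_1}\mathbb Em_g$ and $A_2=\min_{\mathcal G_2}\mathbb Em_R$. With probability at least $1-2\delta$, the conclusions of Theorem B.6 hold with*

$$\xi_1\le4A_1+C\bar B\log(2/\delta)/N,\qquad\xi_2\le6A_2+C\rho(\kappa\varepsilon_1+\omega_2).$$

*Proof.* By compactness, the minima are attained at some $g$ and $R$. Exact minimization gives $\xi_1\le(\hat{\mathbb E}_1\Gamma_g)_+$ and $\xi_2\le(\hat{\mathbb E}_2\tilde\Gamma_R)_+$. By (5), $\tilde\Gamma_R\le\Gamma_R+m_R/2+63\min\{\rho,U\}$. Apply Lemma B.1(ii) at level $\delta/2$ to $\Gamma_g$, with $b=3\bar B$ and $v=24\rho\sigma_+$, and to $\Gamma_R+m_R/2$, with $b=3\rho/2$ and $v=250\rho$. Lemma B.4 bounds the remaining term. $\square$

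## C Lower Bounds

The affinity of two laws is $\operatorname{aff}(P,P')=\int\sqrt{\mathrm dP\,\mathrm dP'}$. It is multiplicative over products, and by [14, Section 2.4],

$$\mathrm{TV}\le\sqrt{1-\operatorname{aff}^2},\qquad1-\mathrm{TV}\ge\tfrac12\operatorname{aff}^2 .$$

### C.1 Reduction to two laws

**Lemma C.1 (Hypercube).** *Let $Q^0,Q^1$ satisfy $\mathrm{MMD}_\gamma^2(Q^0,Q^1)\ge\Delta^2\ge256\varepsilon$ and $\operatorname{aff}(Q^0,Q^1)\ge1-u$, where $0<u\le1$. Put $p=128\varepsilon/\Delta^2$. Given distinct points $x_0,\dots,x_m$, let $X$ have mass $p/m$ at each of $x_1,\dots,x_m$ and its remaining mass at $x_0$. For $w\in\{0,1\}^m$, let $Q_w(x_i)=Q^{w_i}$ for $i\ge1$, and $Q_w=Q^0$ elsewhere. If $\delta\le1/8$, any $(\varepsilon,\delta)$-accurate estimator on this family has*

$$n\ge c\,\frac{\Delta^2}{u\,\varepsilon}\Big(m+\log\frac1\delta\Big).$$

*Proof.* Suppose that $npu\le m/8$. The sample laws of neighboring vertices have affinity at least $(1-pu/m)^n\ge7/8$, hence total variation at most $1/2$. Decode $w_i$ by choosing whichever of $Q^0,Q^1$ is closer to $\hat P(x_i)$ in MMD. Under the uniform prior on $w$, each bit is wrong with probability at least $1/4$. The fraction of wrong bits therefore exceeds $1/8$ with probability at least $1/7>\delta$.

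Each wrong bit contributes at least $p\Delta^2/(8m)$ to $\mathcal D_\gamma(Q_w,\hat P)$. On the event above, the error thus exceeds $p\Delta^2/64=2\varepsilon$, contradicting accuracy. Hence $npu>m/8$.

Next, the two constant vertices satisfy $\mathcal D_\gamma\ge p\Delta^2/2=64\varepsilon$. An accurate estimator therefore tests between them with total error at most $2\delta$. Since $pu\le1/2$,

$$2\delta\ge\tfrac12(1-pu)^{2n}\ge\tfrac12e^{-4npu}.$$

So $npu\ge\frac14\log\frac1{4\delta}\ge\frac1{12}\log\frac1\delta$. Combining the two bounds proves the lemma. $\square$

### C.2 Proof of Theorem 3.3

*Proof.* In each case we construct a path of Gaussians $Q^t$, $t\in[0,1]$, with all marginal standard deviations equal to $\sigma_+$. For $j=1$, only the mean varies. For $j=2$, only the correlation varies and the mean is zero. The varying parameter is affine in $t$. We denote by $l$ an upper bound on the length of the path in the norm of Assumption 2.2(ii). In all cases $l\le WL_j$.

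*Step 1: a class containing the hypercube.* Let $b=\lfloor\log_2(1+2WL_j/l)\rfloor\ge1$. Let $\pi:[-W,W]\to[0,1]^b$ be piecewise linear and visit all $2^b$ vertices at equally spaced knots. Its Lipschitz constant in the maximum norm is at most $(2^b-1)/(2W)\le L_j/l$.

Index $m=q_jb$ inputs by pairs $(i,i')$ with $i\le q_j$ and $i'\le b$. Given weights $\phi$, let the output at input $(i,i')$ be the stage-$j$ parameter of $Q^t$ with $t=\pi_{i'}(\phi_i)$. At all other inputs take $t=0$. Let the other class consist of the constant true parameter. Assumptions 2.1 and 2.2 then hold for every $Q_w$ of Lemma C.1. All correlations below are circulant, so $\bar\varepsilon_{\rm app}=0$.

*Step 2: the marginals ($j=1$).* Let $\mu^t=th\sigma_+\mathbf 1$ with $0<h\le1$, and let $\Sigma=\sigma_+^2R$ for a fixed correlation matrix $R$. A Gaussian integral gives

$$\mathrm{MMD}_\gamma^2(Q^0,Q^1)=2\det\Big(I+\frac{4\Sigma}{\gamma^2}\Big)^{-1/2}\Big(1-e^{-(\mu^1)^\top(\gamma^2I+4\Sigma)^{-1}\mu^1}\Big).$$

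Since $4\operatorname{tr}\Sigma\le\gamma^2$, this is at least $2e^{-1/2}(1-e^{-\theta h^2/2})\ge\theta h^2/2=:\Delta^2$. We take $l=h\sigma_+$.

For (i), choose $R=\mathbf 1\mathbf 1^\top$. The affinity is that of $\mathcal N(0,1)$ and $\mathcal N(h,1)$, namely $e^{-h^2/8}$, so $u=h^2$ is admissible. For (ii), choose $R=I$ and $h=u=1$.

*Step 3: the correlation ($j=2$).* For (i), let $A=\mathbf 1\mathbf 1^\top$ and $A'=(\cos(2\pi(i-i')/d))_{i,i'}$. These are circulant correlation matrices with orthogonal ranges and ranks at most one and two. For $0<h\le1$, set

$$R^t=\Big(\frac12+\frac{th}4\Big)A+\Big(\frac12-\frac{th}4\Big)A' .$$

Then $\|R^1-R^0\|_F\ge hd/4$, so Lemma A.1 allows $\Delta^2=\theta^2h^2/46$. We take $l=hd$. In a common eigenbasis, the two laws have at most three nondegenerate coordinates, with variance ratios $s=1\pm h/2$. Each has affinity $(2\sqrt s/(1+s))^{1/2}\ge1-(1-s)^2$. Hence $u=h^2$ is admissible.

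For (ii), let $k_0=\lceil1/\rho\rceil$, so that $k_0\le2/\rho\le d/2$. Choose $k_0$ frequencies forming a set closed under reflection, that is, pairs $\pm i$ together with $0$ if $k_0$ is odd. Let $R^1$ be circulant with eigenvalue $d/k_0$ at these frequencies and zero elsewhere, and interpolate linearly from $R^0=I$. All operator norms are at most $\rho d$, and

$$\|R^1-R^0\|_F^2=d^2/k_0-d\ge\rho d^2/4 .$$

By Lemma A.1, we may take $\Delta^2=\rho\theta^2/12$, with $u=1$ and $l=\rho d$.

*Step 4: conclusion.* In all four cases, $\Delta^2/u\ge K_j'/46$. In (ii), the condition $\Delta^2\ge256\varepsilon$ holds for small enough $c$, and Lemma C.1 with $m\ge q_j$ gives the claim.

In (i), choose $h^2=46\cdot256\,\varepsilon/K_j'$, which is at most one for small enough $c$. Then $\Delta^2\ge256\varepsilon$ and $WL_j/l=\lambda_j/h$. Since $\lambda_j\ge1\ge h$,

$$m=q_jb\ge\tfrac12q_j\log_2(2\lambda_j/h)\ge c\,q_j\log(\lambda_jK_j'/\varepsilon).$$

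Lemma C.1 now gives the claim. $\square$
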